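# Mixed type bounds for Ritz values without equal dimensions or acute angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed type majorization bound of Massey, Stojanoff and Zárate compares the Ritz values of a self-adjoint matrix on two subspaces of equal dimension with no right principal angle. We remove both hypotheses. Whenever the $p$ smallest principal angles are acute and strictly smaller than the others, we bound, in each Ky Fan norm, the distance between suitable lists of $p$ Ritz values of the two subspaces. The bound contains the earlier theorem, and the coefficient $\sqrt2$ of its new term is optimal. The lists may depend on the norm; with coefficient $2$, one choice serves all norms. For acute angles we also obtain bounds with the original residual term: a submajorization that loses at most a factor $2$, and a trace norm bound, in terms of the largest angle, with optimal constant $\sqrt2$. In addition, the factor $2$ in the classical residual bound is lowered to the optimal $\sqrt2$ for each Ky Fan norm.

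## 1. Introduction

Let $A$ be a self-adjoint matrix and let $X,Y$ be isometries with ranges $\mathcal X,\mathcal Y$. The Ritz values of $A$ on $\mathcal X$ are the eigenvalues of $\rho(X)=X^*AX$, and the residual is $R_X=AX-X\rho(X)$. Bounds of the *mixed type* compare the Ritz values on $\mathcal X$ and $\mathcal Y$ through the residuals and the vector $\Theta$ of principal angles. Proving a conjecture of Zhu and Knyazev [13], Massey, Stojanoff and Zárate [8] showed that
$$
|\lambda(\rho(X))-\lambda(\rho(Y))|\prec_w\frac{s(P_{\mathcal Y}R_X)+s(P_{\mathcal X}R_Y)}{\cos\Theta}\tag{1.1}
$$
if $\dim\mathcal X=\dim\mathcal Y$ and all the angles are acute. They also showed that equality can occur.

Both hypotheses are restrictive. A trial subspace is usually larger than the invariant subspace that it approximates. Also, one angle close to $\pi/2$ affects every partial sum on the right of (1.1), however small the other angles are.

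When the dimensions differ, one must select the Ritz values to be compared. In the extreme case $\mathcal Y=\mathbb C^d$, the classical residual bound provides an index set $J$ with
$$
|\lambda(\rho(X))-\lambda_J(A)|\prec_w(s_1,s_1,s_2,s_2,\dots)\prec_w2\,s(R_X),\qquad s_i=s_i(R_X),\tag{1.2}
$$
and the factor $2$ cannot be replaced by $1$; see [1, 11] and [13, Theorem 5.1]. Thus (1.1) does not extend unchanged, and the question is which constant an extension needs.

We prove the following results.

* Theorem 3.5 bounds each Ky Fan norm of the change in $p$ selected Ritz values, for subspaces of any dimensions. It requires only that the $p$ smallest angles be acute and strictly smaller than the rest. It contains (1.1), and its new term has the optimal coefficient $\sqrt2$.
* Theorem 3.6 keeps the numerator of (1.1), for acute angles and any dimensions. It gives a submajorization that is exactly (1.1) for equal dimensions. It also gives a trace norm bound, in terms of the largest angle, with optimal constant $\sqrt2$.
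* Corollary 3.4 replaces the factor $2$ in (1.2) by the optimal $\sqrt2$, for each Ky Fan norm.

In the bounds with constant $\sqrt2$, the selected Ritz values may depend on the Ky Fan norm. Two tools lead to this constant. One is an integral inequality for counting functions of eigenvalues. The other says that the trace norm of $DT-TC$, subject to $T^*T\ge1$, is minimized at an isometry.

Section 2 fixes the notation. Section 3 contains the main results, examples of sharpness and a comparison with earlier work. The underlying matrix theorems are proved in the Appendix (Section 4).

## 2. Preliminaries

**Notation and terminology.** We write $\mathcal M_{m,k}$ for the complex $m\times k$ matrices and $\mathcal H(k)$ for the self-adjoint $k\times k$ matrices. A scalar also stands for that multiple of the identity. Eigenvalues $\lambda(M)$ and singular values $s(M)$ are listed in non-increasing order. Lists of singular values are padded with zeros, or truncated, to the length required. Operations on vectors are entrywise. For $J=\{j_1<\dots<j_p\}$ we put $\lambda_J(M)=(\lambda_{j_1}(M),\dots,\lambda_{j_p}(M))$. For self-adjoint $M$, we let $n_-(M)$ be the number of negative eigenvalues and $M_-=(|M|-M)/2$.

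**Majorization.** For a real vector $x$, let $\|x\|_{(j)}$ be the sum of the $j$ largest entries of $|x|$. The Ky Fan norms of a matrix are $\|M\|_{(j)}=\|s(M)\|_{(j)}$. The trace, Frobenius and spectral norms are $\|M\|_1$, $\|M\|_2$ and $\|M\|$. For non-negative vectors, $x\prec_wy$ means that $\|x\|_{(j)}\le\|y\|_{(j)}$ for every $j$.

**Principal angles.** Let $X\in\mathcal M_{d,k}$ and $Y\in\mathcal M_{d,m}$ be isometries, with $k\le m$. The principal angles $\pi/2\ge\Theta_1\ge\dots\ge\Theta_k\ge0$ between their ranges are the angles whose cosines are the singular values of $Y^*X$. We set
$$
\Theta_i=\pi/2\ \text{ for } i\le0,\qquad \Theta=(\Theta_i)_{i=1}^k,\qquad\widetilde\Theta=(\Theta_{i-(m-k)})_{i=1}^k .
$$
In particular, $\widetilde\Theta=\Theta$ when $m=k$.

## 3. Main results

**Setting 3.1.**

1. $A\in\mathcal H(d)$, and $\mathcal X,\mathcal Y\subset\mathbb C^d$ have dimensions $1\le k\le m$. They are the ranges of isometries $X,Y$, and $P_{\mathcal X},P_{\mathcal Y}$ are the orthogonal projections onto them.
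2. We put $r=s(P_{\mathcal Y}R_X)+s(P_{\mathcal X}R_Y)\in\mathbb R^k$ and $E=Y^*R_X-R_Y^*X\in\mathcal M_{m,k}$.

As in [13], the definition of the residuals and the triangle inequality give
$$
E=\rho(Y)\,Y^*X-Y^*X\,\rho(X)\qquad\text{and}\qquad s(E)\prec_w r.\tag{3.1}
$$

### 3.1. Eigenvalues of matrices of different sizes

The constant $\sqrt2$ comes from the following inequality. For $B=0$ it follows from Lidskii's theorem.

**Theorem 3.2.** *Let $C,H\in\mathcal H(k)$, $N\in\mathcal H(n)$, $B\in\mathcal M_{n,k}$ and*
$$
D=\begin{pmatrix}C+H&B^*\\B&N\end{pmatrix}.
$$
*Then there is a set $J$ of $k$ indices such that*
$$
\|\lambda(C)-\lambda_J(D)\|_1\le\operatorname{tr}\,(H^2+2B^*B)^{1/2}.
$$

The proof is in Section 4.1.

**Theorem 3.3.** *Let $C\in\mathcal H(k)$ and $D\in\mathcal H(m)$, with $n=m-k\ge0$. Let $T\in\mathcal M_{m,k}$ have singular values $0<c_1\le\dots\le c_k$, and put $c_i=0$ for $i\le0$.*

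1. *There is a set $J$ of $k$ indices such that*
$$|\lambda(C)-\lambda_J(D)|\prec_w\Big(\frac{2\,s_i(DT-TC)}{c_i+c_{i-n}}\Big)_{i=1}^k .$$
2. *There is a set $J'$ of $k$ indices such that*
$$\|\lambda(C)-\lambda_{J'}(D)\|_1\le\frac{\sqrt2}{c_1}\,\|DT-TC\|_1 .$$

The proof is in Section 4.2.

**Corollary 3.4.** *Let $A\in\mathcal H(d)$ and let $X\in\mathcal M_{d,k}$ be an isometry. For each $j\le k$ there is a set $J$ of $k$ indices such that*
$$
\|\lambda(\rho(X))-\lambda_J(A)\|_{(j)}\le\sqrt2\,\|R_X\|_{(j)}-(\sqrt2-1)\,j\,s_j(R_X).\tag{3.2}
$$
*In particular,*
$$
\big(\operatorname{dist}(\lambda_i(\rho(X)),\operatorname{spec}A)\big)_{i=1}^k\prec_w\sqrt2\,s(R_X).\tag{3.3}
$$

*Proof.* In a suitable orthonormal basis, $A=\begin{pmatrix}\rho(X)&B^*\\B&N\end{pmatrix}$ with $s(B)=s(R_X)$. Put $\mu=s_j(B)$. Form $B'$ by replacing each singular value $s_i$ of $B$ by $\max(s_i-\mu,0)$, keeping the singular vectors. Then
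$$\|B'\|_1=\|B\|_{(j)}-j\mu,\qquad\|B-B'\|\le\mu .$$
Let $A'$ be $A$ with $B'$ in place of $B$. Theorem 3.2, with $H=0$, gives $J$ such that $\|\lambda(\rho(X))-\lambda_J(A')\|_1\le\sqrt2\|B'\|_1$. Weyl's inequality gives $|\lambda_i(A)-\lambda_i(A')|\le\mu$ for all $i$. So the left side of (3.2) is at most $\sqrt2\|B'\|_1+j\mu$, which proves (3.2).

For every $J$, the vector of distances in (3.3) is entrywise at most $|\lambda(\rho(X))-\lambda_J(A)|$. Hence (3.3) follows. ∎

### 3.2. Mixed type bounds for general pairs of subspaces

Call $p\in\{1,\dots,k\}$ *admissible* if $\Theta_{k-p+1}<\Theta_{k-p}$. Since $\Theta_0=\pi/2$, the value $p=k$ is admissible exactly when all the angles are acute. The value $p=\operatorname{rank}Y^*X$ is admissible for every pair of subspaces that are not orthogonal. For admissible $p$, set
$$
c=(\cos\Theta_{k-p+i})_{i=1}^p,\qquad\gamma=\cos\Theta_{k-p}<c_1 .
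$$
Choose the bases $X,Y$ to consist of principal vectors, so that
$$
Y^*X=\begin{pmatrix}\Sigma&0\\0&T_2\end{pmatrix},\qquad\Sigma=\operatorname{diag}(c),\qquad\|T_2\|=\gamma .
$$
Partition $E=\begin{pmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix}$ in the same way. Empty blocks count as zero.

**Theorem 3.5.** *In Setting 3.1, let $p$ be admissible, and define*
$$
b(\kappa)=\frac{s(E_{11})}{c}+\kappa\,\frac{s(E_{21})+s(E_{12})}{c-\gamma}\in\mathbb R^p .
$$

1. *For each $j\le p$ there are sets $I,J$ of $p$ indices such that*
$$\|\lambda_I(\rho(X))-\lambda_J(\rho(Y))\|_{(j)}\le\|b(\sqrt2)\|_{(j)}.\tag{3.4}$$
2. *There are sets $I,J$ of $p$ indices such that $|\lambda_I(\rho(X))-\lambda_J(\rho(Y))|\prec_wb(2)$. If $m\le p+1$, then $b(2)$ can be replaced by $b(\sqrt2)$.*

For $p=k=m$ there is only one choice of $I$ and $J$, and $b(\kappa)=s(E)/\cos\Theta$. By (3.1), each item then gives (1.1).

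*Proof.* Partition $C=\rho(X)$ and $D=\rho(Y)$ with leading blocks of size $p$. By (3.1),
$$
E_{11}=D_{11}\Sigma-\Sigma C_{11},\qquad D_{21}=(E_{21}+T_2C_{21})\Sigma^{-1},\qquad C_{21}=(T_2^*D_{21}-E_{12}^*)\Sigma^{-1}.
$$
The first identity and item 1 of Theorem 3.3, with $n=0$, give
$$
|\lambda(C_{11})-\lambda(D_{11})|\prec_ws(E_{11})/c .\tag{3.5}
$$
Put $u=s(C_{21})+s(D_{21})$ and $e=s(E_{21})+s(E_{12})$. The other two identities and Theorem 4.1 give $u\prec_w(e+\gamma u)/c$. The vectors $u$, $e$ and $1/c$ are non-negative and non-increasing, so we may iterate:
$$
u\prec_w\frac ec\sum_{l=0}^{L-1}\Big(\frac\gamma c\Big)^l+\Big(\frac\gamma c\Big)^Lu .
$$
Letting $L\to\infty$ yields
$$
u\prec_w e/(c-\gamma).\tag{3.6}
$$

By Corollary 3.4, applied to $C$ and to $D$, there are $I$ and $J$ with
$$
\|\lambda_I(C)-\lambda(C_{11})\|_{(j)}+\|\lambda(D_{11})-\lambda_J(D)\|_{(j)}\le\sqrt2\,\|u\|_{(j)} .
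$$
Now (3.4) follows from (3.5), (3.6) and the triangle inequality.

For item 2, use (1.2) instead of Corollary 3.4. If $m\le p+1$, then $C_{21}$ and $D_{21}$ have rank at most one, so $\|u\|_{(j)}$ does not depend on $j$. The sets chosen above for $j=p$ then serve for every $j$. ∎

For acute angles there are also bounds that involve only $r$ and $\Theta$.

**Theorem 3.6.** *In Setting 3.1, assume that $\Theta_1<\pi/2$. There are sets $J,J'$ of $k$ indices such that*
$$
|\lambda(\rho(X))-\lambda_J(\rho(Y))|\prec_w\frac{2\,[\,s(P_{\mathcal Y}R_X)+s(P_{\mathcal X}R_Y)\,]}{\cos\Theta+\cos\widetilde\Theta},\tag{3.7}
$$
$$
\|\lambda(\rho(X))-\lambda_{J'}(\rho(Y))\|_1\le\sqrt2\;\frac{\|P_{\mathcal Y}R_X\|_1+\|P_{\mathcal X}R_Y\|_1}{\cos\Theta_1}.\tag{3.8}
$$
*The bracket in (3.7) can be replaced by $s(P_{\mathcal X+\mathcal Y}R_X)\sin\widetilde\Theta+s(P_{\mathcal X+\mathcal Y}R_Y)\sin\Theta$.*

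*Proof.* Apply Theorem 3.3 to $C=\rho(X)$, $D=\rho(Y)$ and $T=Y^*X$, and use (3.1). This gives (3.7) and (3.8).

The columns of $P_{\mathcal Y^\perp}X$ lie in $\mathcal X+\mathcal Y$, and those of $R_Y$ lie in $\mathcal Y^\perp$. The same holds with $X$ and $Y$ exchanged. Therefore
$$
X^*R_Y=(P_{\mathcal Y^\perp}X)^*P_{\mathcal X+\mathcal Y}R_Y,\qquad Y^*R_X=(P_{\mathcal X^\perp}Y)^*P_{\mathcal X+\mathcal Y}R_X .
$$
The Gram matrices of $P_{\mathcal Y^\perp}X$ and $P_{\mathcal X^\perp}Y$ are $1-T^*T$ and $1-TT^*$. So the first $k$ singular values of these two matrices are $\sin\Theta$ and $\sin\widetilde\Theta$, and
$$
s(P_{\mathcal X}R_Y)\prec_ws(P_{\mathcal X+\mathcal Y}R_Y)\sin\Theta,\qquad s(P_{\mathcal Y}R_X)\prec_ws(P_{\mathcal X+\mathcal Y}R_X)\sin\widetilde\Theta .\tag{3.9}
$$
The last assertion follows. ∎

For $m=k$, (3.7) is (1.1), and the last assertion is the tangent bound of [8].

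**Corollary 3.7.** *In Setting 3.1, assume that $\Theta_1<\pi/2$ and that $\mathcal X$ is $A$-invariant. There are sets $J,J'$ of $k$ indices such that*
$$
|\lambda(\rho(X))-\lambda_J(\rho(Y))|\prec_w2\,s(P_{\mathcal X+\mathcal Y}R_Y)\tan\Theta,
$$
$$
\|\lambda(\rho(X))-\lambda_{J'}(\rho(Y))\|_1\le\sqrt2\,\|P_{\mathcal X+\mathcal Y}R_Y\|_{(k)}\tan\Theta_1 .\tag{3.10}
$$

*Proof.* Use $R_X=0$ and (3.9) in Theorem 3.6. ∎

### 3.3. Sharpness and comparison with earlier work

**Example 3.8** (the constant $\sqrt2$ is optimal). Let $m=k+1$ and $C=\operatorname{diag}(k-1,k-3,\dots,1-k)$. The eigenvalues of $C$ interlace the numbers $k,k-2,\dots,-k$. By the converse of Cauchy's interlacing theorem [5, §4.3], these $k+1$ numbers are the eigenvalues of some
$$
D=\begin{pmatrix}C&v^*\\v&\nu\end{pmatrix},\qquad v\in\mathcal M_{1,k},\quad\nu\in\mathbb R .
$$
Comparing traces gives $\nu=0$. Then $2\|v\|^2=\operatorname{tr}D^2-\operatorname{tr}C^2=k(k+1)$. Each eigenvalue of $C$ is at distance $1$ from the spectrum of $D$, so
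$$
\|\lambda(C)-\lambda_J(D)\|_1\ge k\qquad\text{for every }J .
$$

Let $Q=\binom10\in\mathcal M_{m,k}$ and $R=DQ-QC=\binom0v$, so that $R^*Q=0$. For $0<\theta<\pi/2$, define on $\mathbb C^m\oplus\mathbb C^k$
$$
A=\begin{pmatrix}D&-\cot\theta\,R\\-\cot\theta\,R^*&C\end{pmatrix},\qquad X=\begin{pmatrix}\cos\theta\,Q\\ \sin\theta\end{pmatrix},\qquad Y=\begin{pmatrix}1\\0\end{pmatrix}\in\mathcal M_{m+k,m}.
$$
Direct multiplication shows that
$$
AX=XC,\qquad\rho(Y)=D,\qquad Y^*X=\cos\theta\,Q,\qquad R_Y=\begin{pmatrix}0\\-\cot\theta\,R^*\end{pmatrix},\qquad E=\cos\theta\,R .
$$
Thus $\mathcal X$ is invariant, all the angles equal $\theta$, and $E_{11}=0$ for $p=k$.

The right sides of (3.4) with $j=p=k$, of (3.8) and of (3.10) all equal $\sqrt2\|v\|=\sqrt{k(k+1)}$. Their left sides are at least $k$. The same values occur in the $k$-th inequality of (3.3) and, for $k\ge2$, in (3.2) with $j=k$, both applied to $D$ and $Q$.

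Letting $k\to\infty$, we see that no smaller constant independent of the dimensions can replace $\sqrt2$ in any of these bounds. In the mixed type bounds this remains true for invariant $\mathcal X$ and arbitrarily small angles.

**Example 3.9** (a gain for equal dimensions). Start with $A,\mathcal X,\mathcal Y$, where both subspaces have dimension $p$ and $\Theta_1<\theta\le\pi/2$. Take direct sums with $\operatorname{diag}(0,\ell)$, $\mathbb C(1,0)$ and $\mathbb C(\cos\theta,\sin\theta)$, respectively, where $\ell>0$.

For the enlarged data, the right side of (1.1) is undefined if $\theta=\pi/2$. Otherwise its first entry is at least $\ell\sin^2\theta$. However, $p$ is admissible and $E_{12}=E_{21}=0$. So Theorem 3.5 bounds the change in $p$ of the Ritz values independently of $\ell$ and $\theta$.

**Remark 3.10** (earlier work). The case $n=0$ of item 1 of Theorem 3.3 is the matrix theorem behind (1.1) in [8]. That theorem refines an inequality of Bhatia, Davis and Kittaneh [2]. Our proof of item 1 takes real parts, as [8] does, and completes $C$ by a diagonal block of $D$, as the classical proof of (1.2) does.

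For rectangular $T$, the spectral norm analogue of item 2 is due to Kahan [6], and Cao, Xie and Li [4] obtained it with constant $1$. The case $j=1$ of (3.2) is Kahan's residual bound. For invariant $\mathcal X$, Ovtchinnikov [10] gave mixed type bounds in the spectral and Frobenius norms that allow different dimensions.

Zhang and Li [12] recently improved (1.2) by a factor that depends on the gap between the spectra of the two diagonal blocks of $A$. Their factor is $1$ when the gap vanishes, whereas Corollary 3.4 needs no gap. The sequel [9] to [8] concerns a priori bounds for equal dimensions. We know of no earlier gap-free trace norm version of (1.2) with an absolute constant below $2$.

**Remark 3.11** (what remains open). For $m>p+1$, we do not know whether a single pair $I,J$ always satisfies (3.4) for all $j$. Likewise, for acute angles, consider the best absolute constant $\kappa$ for which some $J$ satisfies $|\lambda(\rho(X))-\lambda_J(\rho(Y))|\prec_w\kappa\,r/\cos\Theta$. Our results show only that $\sqrt2\le\kappa\le2$.

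## 4. Appendix

We use the following standard facts; see [1, 5].

**Theorem 4.1.**

1. *$s(M+N)\prec_ws(M)+s(N)$ and $s(MN)\prec_ws(M)\,s(N)$.*
2. *If $x,y,z$ are non-negative and non-increasing and $x\prec_wy$, then $x+z\prec_wy+z$ and $xz\prec_wyz$.*
3. *(Lidskii) If $M,N\in\mathcal H(m)$, then $|\lambda(M)-\lambda(N)|\prec_ws(M-N)$.*
4. *If $M,N\in\mathcal H(m)$, then $\|\lambda(M)-\lambda(N)\|_1=\int_{\mathbb R}|n_-(M-t)-n_-(N-t)|\,dt$.*
5. *If $M$, $G$ and $G+U^*M^{-1}U$ are self-adjoint and invertible, then*
$$n_-(M+UG^{-1}U^*)=n_-(M)+n_-(G)-n_-(G+U^*M^{-1}U).$$

Item 4 computes the area between two counting functions in two ways. Item 5 follows by computing the inertia of $\begin{pmatrix}M&U\\U^*&-G\end{pmatrix}$ from each of its two Schur complements.

### 4.1. Proof of Theorem 3.2

We shall compare $D$ with a one-parameter family of matrices $C\oplus W_x$ and average over $x$. Averaging counting functions over a parameter is familiar from the theory of the spectral shift function [3]. The next lemma is proved by contour integration, in the manner of the sum rules for Jacobi matrices [7].

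**Lemma 4.2.** *Let $C\in\mathcal H(k)$ and $N_0\in\mathcal H(n)$ have disjoint spectra, and let $V\in\mathcal M_{k,k}$ and $L\in\mathcal M_{n,k}$. Let $G_\infty\in\mathcal H(k)$ be invertible, and let $q$ be a positive definite matrix commuting with $G_\infty$. Put*
$$
F_1(z)=V^*(C-z)^{-1}V,\qquad F_2(z)=L^*(N_0-z)^{-1}L,
$$
$$
G=G_\infty+F_1+F_2,\qquad K=qG_\infty+F_2 .
$$
*For real $t$ outside the two spectra, let $\Xi(t)$ be the spectral projection of $G(t)$ for $(-\infty,0)$. Then*
$$
\int_{\mathbb R}\big(\operatorname{tr}K(t)\Xi(t)+\operatorname{tr}K(t)_-\big)\,dt\le\operatorname{tr}VqV^*+\operatorname{tr}L(q-1-\log q)L^* .\tag{4.1}
$$

*Proof.* Take the branch of $\log$ with argument in $(-\pi/2,3\pi/2)$. A matrix $M$ with $\operatorname{Im}M=(M-M^*)/2i\ge0$ has its eigenvalues $\mu_i$ in the closed upper half-plane. For such $M$ define
$$
f(M)=\sum_i\mu_i\log\mu_i,\qquad 0\log0=0 .
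$$
This function is continuous. Near an invertible $M$ it is the holomorphic function $\operatorname{tr}M\log M$, whose differential is $\operatorname{tr}(1+\log M)\,dM$. For self-adjoint $M$ we have $\operatorname{Im}f(M)=-\pi\operatorname{tr}M_-$.

For $0\le\sigma\le1$ put
$$
q_\sigma=(1-\sigma)q+\sigma,\qquad G_\sigma=(1-\sigma)K+\sigma G=q_\sigma G_\infty+\sigma F_1+F_2 .
$$
If $\operatorname{Im}z>0$, then $\operatorname{Im}G_\sigma(z)\ge0$, and $G_\sigma(z)$ is invertible. Indeed, suppose that $G_\sigma(z)x=0$. The imaginary part of $x^*G_\sigma(z)x$ shows that $\sigma Vx=0$ and $Lx=0$. Hence $q_\sigma G_\infty x=0$, and $x=0$.

Fix $0<\sigma<1$ and define
$$
h=(1-\sigma)f(K)+\sigma f(G)-f(G_\sigma)+\sigma\log\sigma\,\operatorname{tr}F_1 .
$$
Then $h$ is holomorphic in the upper half-plane. It is continuous up to the real axis, except possibly at the eigenvalues of $C$ and $N_0$. On the real axis $\operatorname{Im}h=-\pi g_\sigma$, where
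$$
g_\sigma=(1-\sigma)\operatorname{tr}K_-+\sigma\operatorname{tr}G_--\operatorname{tr}(G_\sigma)_- .
$$
We have $g_\sigma\ge0$, because $M\mapsto\operatorname{tr}M_-$ is convex.

*Behaviour at a pole.* Let $\tau$ be an eigenvalue of $C$ or $N_0$, and put $w=(\tau-z)^{-1}$. As $z\to\tau$, each of $K,G,G_\sigma$ has the form $M=w\varrho+O(1)$ with a constant matrix $\varrho\ge0$. Since $w\varrho$ is normal, the Bauer–Fike theorem and continuity of eigenvalues allow us to number the eigenvalues of $M$ as $w\lambda_i(\varrho)+O(1)$. Hence
$$
f(M)=w\operatorname{tr}\varrho\log\varrho+w\log w\,\operatorname{tr}\varrho+O(\log|w|).
$$
At an eigenvalue of $N_0$, the three matrices $\varrho$ coincide, so the main terms cancel in $h$. At an eigenvalue of $C$, they are $0$, $\varrho$ and $\sigma\varrho$, where $F_1=w\varrho+O(1)$. The main terms then add up to $-\sigma\log\sigma\;w\operatorname{tr}\varrho$, which the last summand of $h$ cancels. In both cases $h(z)=O(\log|w|)$.

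*Behaviour at infinity.* Let $M_1=V^*V$ and $M_2=L^*L$. For every $\sigma\in[0,1]$,
$$
f(G_\sigma(z))=f(q_\sigma G_\infty)-\frac1z\operatorname{tr}\big[(1+\log G_\infty+\log q_\sigma)(\sigma M_1+M_2)\big]+O(|z|^{-2}).
$$
The terms containing $1+\log G_\infty$ are affine in $\sigma$, so they cancel in $h$. Therefore $h(z)=h_\infty+a_\sigma/z+O(|z|^{-2})$, with the real coefficient
$$
a_\sigma=\operatorname{tr}(\sigma M_1+M_2)\log q_\sigma-(1-\sigma)\operatorname{tr}M_2\log q-\sigma\log\sigma\,\operatorname{tr}M_1 .
$$
The constant $h_\infty$ is also real, because $\operatorname{tr}(q_\sigma G_\infty)_-=\operatorname{tr}q_\sigma(G_\infty)_-$ is affine in $\sigma$.

*Integration.* Apply Cauchy's theorem to $h-h_\infty$ on a large upper half-disc, indented at the poles. The indentations contribute nothing in the limit, since the singularities are at most logarithmic. Thus $\int_{-R}^R(h-h_\infty)\,dt\to-i\pi a_\sigma$ as $R\to\infty$. Taking imaginary parts gives
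$$
\int_{\mathbb R}g_\sigma(t)\,dt=a_\sigma .
$$

Divide by $1-\sigma$ and let $\sigma\to1$. The right side tends to
$$
\operatorname{tr}(M_1+M_2)(q-1)-\operatorname{tr}M_2\log q+\operatorname{tr}M_1,
$$
which is the right side of (4.1).

Since $\det G$ is a non-zero rational function, $G(t)$ is invertible for all but finitely many $t$. At such a $G(t)$, the function $M\mapsto\operatorname{tr}M_-$ has differential $-\operatorname{tr}\Xi\,dM$. Hence
$$
\frac{g_\sigma}{1-\sigma}\longrightarrow\operatorname{tr}K_--\operatorname{tr}G_-+\operatorname{tr}\Xi(K-G)=\operatorname{tr}K_-+\operatorname{tr}K\Xi .
$$
Fatou's lemma completes the proof. ∎

*Proof of Theorem 3.2.* For $n=0$ the statement is Lidskii's theorem, so let $n\ge1$. The claimed bound and $\min_J\|\lambda(C)-\lambda_J(D)\|_1$ are both continuous in $(C,H,B,N)$. We may therefore assume that $H$ is invertible, and that $C$ and $N_0=N-BH^{-1}B^*$ have disjoint spectra.

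Fix $\varepsilon>0$ and put
$$
S=(H^2+2B^*B+\varepsilon)^{1/2},\qquad\Omega=S^{-1/2}HS^{-1/2}.
$$
Operator monotonicity of the square root gives $S\ge(H^2+\varepsilon)^{1/2}>\pm H$. So $\Omega$ is self-adjoint and invertible, and $\|\Omega\|<1$. Define
$$
G_\infty=\frac{1-\Omega^2}{2\Omega},\qquad V=S^{1/2}\Big(\frac{1-\Omega^2}2\Big)^{1/2},\qquad L=BH^{-1}V .
$$
Then $VG_\infty^{-1}V^*=H$, and consequently
$$
D=(C\oplus N_0)+\begin{pmatrix}V\\L\end{pmatrix}G_\infty^{-1}\begin{pmatrix}V\\L\end{pmatrix}^*.\tag{4.2}
$$
For $-1\le x\le1$ let
$$
q(x)=\frac{1+2x\Omega+\Omega^2}{1-\Omega^2}>0,\qquad W_x=N_0+L\,(q(x)G_\infty)^{-1}L^* .
$$
Let $G$, $\Xi$ and $K_x$ be the functions of Lemma 4.2 for $q=q(x)$. Since $q(x)G_\infty=q(0)G_\infty+x$, we have $K_x=K_0+x$.

Apply item 5 of Theorem 4.1 to $D-t$, written by means of (4.2), and to $W_x-t$. The matrices $G_\infty$ and $q(x)G_\infty$ have the same inertia. So, for each $x$ and all but finitely many $t$,
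$$
n_-\big((C\oplus W_x)-t\big)-n_-(D-t)=n_-(G(t))-n_-(K_0(t)+x).\tag{4.3}
$$

For fixed $t$, consider
$$
\varphi_t(x)=\operatorname{tr}K_x(t)\Xi(t)+\operatorname{tr}K_x(t)_- .
$$
This function is convex in $x$, and it is non-negative because $0\le\Xi(t)\le1$. Apart from finitely many $x$, its derivative is the right side of (4.3). A non-negative convex function satisfies
$$
\int_{-1}^1|\varphi_t'(x)|\,dx\le\varphi_t(1)+\varphi_t(-1).
$$

Note that $q(1)q(-1)=1$ and $q(1)+q(-1)=2q(0)$. In particular, the logarithms in (4.1) cancel when the cases $x=1$ and $x=-1$ are added. Item 4 of Theorem 4.1, Tonelli's theorem and Lemma 4.2 now give
$$
\begin{aligned}
\frac12\int_{-1}^1\|\lambda(D)-\lambda(C\oplus W_x)\|_1\,dx
&\le\frac12\int_{\mathbb R}\big(\varphi_t(1)+\varphi_t(-1)\big)\,dt\\
&\le\operatorname{tr}Vq(0)V^*+\operatorname{tr}L(q(0)-1)L^* .
\end{aligned}\tag{4.4}
$$
From the definitions,
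$$
Vq(0)V^*=\tfrac12(S+HS^{-1}H),\qquad V(q(0)-1)V^*=HS^{-1}H,\qquad L(q(0)-1)L^*=BS^{-1}B^* .
$$
So the last expression in (4.4) equals
$$
\tfrac12\operatorname{tr}\big[S+S^{-1}(H^2+2B^*B)\big]\le\operatorname{tr}S .
$$

Hence $\|\lambda(D)-\lambda(C\oplus W_x)\|_1\le\operatorname{tr}S$ for some $x$. Choose $J$ so that $\lambda_J(C\oplus W_x)=\lambda(C)$. Then $\|\lambda(C)-\lambda_J(D)\|_1\le\operatorname{tr}S$. There are finitely many sets $J$, so we may let $\varepsilon\to0$. ∎

### 4.2. Proof of Theorem 3.3

The next result reduces item 2 to the case of an isometry. The isometry is found by minimization, and need not be the polar factor of $T_0$.

**Proposition 4.3.** *Let $C\in\mathcal H(k)$, $D\in\mathcal H(m)$ and $T_0\in\mathcal M_{m,k}$, with $T_0^*T_0\ge1$. There is an isometry $Q\in\mathcal M_{m,k}$ such that*
$$\|DQ-QC\|_1\le\|DT_0-T_0C\|_1 .$$

*Proof.* Write $\partial T=DT-TC$. The map $\partial$ is self-adjoint for the trace inner product. For $U_1,U_2\in\mathcal M_{m,k}$, the commutator of $C$ with $U_1^*U_2$ is
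$$
[C,U_1^*U_2]=U_1^*\,\partial U_2-(\partial U_1)^*U_2 .\tag{4.5}
$$
The isometries form a compact set. By perturbing $C$, we may therefore assume that $C$ and $D$ have disjoint spectra. Then $\partial$ is invertible.

*A smooth minimization problem.* For $\varepsilon>0$ put
$$
\phi_\varepsilon(u)=\int_0^u\frac{dv}{2(\varepsilon+\sqrt{\varepsilon^2+v})},\qquad\Phi_\varepsilon(T)=\operatorname{tr}\phi_\varepsilon\big((\partial T)^*\partial T\big).
$$
On $[0,\infty)$ the function $\phi_\varepsilon$ is increasing and unbounded, and $\phi_\varepsilon(u)\le\sqrt u$. Also $\phi_\varepsilon(u)\to\sqrt u$ uniformly on bounded sets as $\varepsilon\to0$.

Since $\Phi_\varepsilon(T)\to\infty$ as $\|T\|\to\infty$, the function $\Phi_\varepsilon$ has a minimizer $T$ on the closed set $\{T^*T\ge1\}$. Define
$$
M=\varepsilon+\big(\varepsilon^2+(\partial T)^*\partial T\big)^{1/2},\qquad Z=(\partial T)M^{-1},
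$$
$$
\Pi=T^*T-1\ge0,\qquad\Lambda=1-Z^*Z=2\varepsilon M^{-1},\qquad\Gamma=T^*Z .
$$
The derivative of $\Phi_\varepsilon$ at $T$ in a direction $\dot T$ is $\operatorname{Re}\operatorname{tr}(\partial Z)^*\dot T$.

*Optimality conditions.* For skew-adjoint $U\in\mathcal M_{m,m}$, the curve $e^{tU}T$ is feasible. It follows that $T(\partial Z)^*$ is self-adjoint. Since $T$ is injective, this gives $\partial Z=TS$ for some $S\in\mathcal H(k)$.

Next let $\Delta\ge0$ or $\Delta=-\Pi$. The curve $T|T|^{-1}(T^*T+t\Delta)^{1/2}$ is feasible for small $t\ge0$. The derivative of $\Phi_\varepsilon$ along it, at $t=0$, is $\frac12\operatorname{tr}S\Delta$. Therefore $S\ge0$ and $\operatorname{tr}S\Pi\le0$, and so $S\Pi=\Pi S=0$.

*A trace identity.* From (4.5), $\partial T=ZM$ and $\partial Z=TS$, we obtain
$$
[C,\Pi]=\Gamma M-M\Gamma^*,\qquad[C,\Gamma^*]=Z^*ZM-S,\qquad[C,\Lambda]=S\Gamma-\Gamma^*S .
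$$
Put $F=M^{-1/2}\Gamma M^{1/2}$. Expand $0=\operatorname{tr}[C,\Pi\Gamma^*\Lambda]$ by the Leibniz rule. Using $S\Pi=\Pi S=0$ and $\Lambda=2\varepsilon M^{-1}$, we get
$$
0=2\varepsilon\operatorname{tr}(F-F^*)F^*+2\varepsilon\operatorname{tr}\Pi Z^*Z+\operatorname{tr}\Pi\,\Gamma^*S\Gamma .
$$
The first term has real part $\varepsilon\|F-F^*\|_2^2$. Each of the other two is the trace of a product of two positive semidefinite matrices, so it is non-negative. Hence $F=F^*$, which means that $[C,\Pi]=0$.

*Conclusion.* We have shown that $|T|$ commutes with $C$. So the isometry $Q_\varepsilon=T|T|^{-1}$ satisfies $\partial Q_\varepsilon=(\partial T)|T|^{-1}$. Since $|T|\ge1$, we have $s(\partial Q_\varepsilon)\le s(\partial T)$ entrywise, and
$$
\Phi_\varepsilon(Q_\varepsilon)\le\Phi_\varepsilon(T)\le\Phi_\varepsilon(T_0)\le\|\partial T_0\|_1 .
$$
Any limit point $Q$ of $Q_\varepsilon$ as $\varepsilon\to0$ has the required property. ∎

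*Proof of Theorem 3.3.* We begin with item 1. After unitary changes of bases, $T=\binom\Sigma0$ with $\Sigma=\operatorname{diag}(c_1,\dots,c_k)$. Let $N$ be the trailing $n\times n$ block of $D$, and put
$$
\widetilde\Sigma=\Sigma\oplus0,\qquad\Delta=D-(C\oplus N),\qquad\widetilde E=D\widetilde\Sigma-\widetilde\Sigma(C\oplus N)=\big(\,DT-TC\ \ \ 0\,\big).
$$
Then $\Delta\widetilde\Sigma+\widetilde\Sigma\Delta=\widetilde E+\widetilde E^*$. The trailing block of $\Delta$ vanishes, so $e^{-t\widetilde\Sigma}\Delta e^{-t\widetilde\Sigma}\to0$ as $t\to\infty$. Integrating the derivative of this function gives
$$
\Delta=\int_0^\infty e^{-t\widetilde\Sigma}(\widetilde E+\widetilde E^*)e^{-t\widetilde\Sigma}\,dt .
$$
We have $s_i(e^{-t\widetilde\Sigma})=e^{-tc_{i-n}}$ and $s_i(e^{-t\Sigma})=e^{-tc_i}$. So, for $j\le k$, Theorem 4.1 yields
$$
\|\Delta\|_{(j)}\le2\int_0^\infty\big\|e^{-t\widetilde\Sigma}(DT-TC)e^{-t\Sigma}\big\|_{(j)}\,dt\le\sum_{i=1}^j\frac{2\,s_i(DT-TC)}{c_i+c_{i-n}} .
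$$
Choose $J$ so that $\lambda_J(C\oplus N)=\lambda(C)$. Item 1 now follows from Lidskii's theorem.

For item 2, apply Proposition 4.3 to $T_0=T/c_1$. Choose a basis in which the resulting isometry is $Q=\binom10$. Then $D$ has the form in Theorem 3.2, with $DQ-QC=\binom HB$. Hence, for some $J'$,
$$
\|\lambda(C)-\lambda_{J'}(D)\|_1\le\operatorname{tr}(H^2+2B^*B)^{1/2}\le\sqrt2\,\|DQ-QC\|_1\le\frac{\sqrt2}{c_1}\,\|DT-TC\|_1 .\qquad∎
$$
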